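# A SQUARE-ROOT LAW FOR ZERO-POOL ACTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero-pool learner chooses the conditions of each experiment and receives a random labeled outcome. We determine how many experiments this freedom saves in agnostic classification. Let $d$ be the VC dimension, $\eta$ the error of the best hypothesis, and $S$ the average over conditions of the square root of its error rate. To reach excess error $\varepsilon$, random collection needs order $d\eta/\varepsilon^2$ experiments, and Neyman allocation suggests $dS^2/\varepsilon^2$. We prove that the leading term of the minimax sample complexity is
$$\Theta\!\left(\frac{d\,S\sqrt\eta\,\log(e\sqrt\eta/S)}{\varepsilon^2}\right).$$
The attainable saving is therefore the square root of the Neyman saving, divided by a logarithm that cannot be removed. Two rounds of collection attain this rate, and no amount of adaptivity improves it. A learner whose output must lie in the hypothesis class gains at most a constant factor in the worst case. If the classifier may also read the metadata of a test point, the full Neyman rate is attainable. Among individual classes, the square root appears exactly for those of infinite star number, which include halfspaces in the plane.

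## 1 INTRODUCTION

When every training example is an experiment, the experimenter controls little beyond the protocol: the patient group, the terrain, the operating mode. The example itself is left to chance. Anonymous (2026) named this setting *zero-pool active learning* and proposed ZALMBIES, which predicts a model's failure over a lattice of protocols and steers the budget toward Neyman proportions. On four benchmarks it matches random collection with about half the samples.

The guarantees for that method concern the linear model that predicts failure. Its effect on the risk of the trained classifier is shown only empirically. The basic question of the setting is thus open: how much can be saved by choosing experiments through metadata alone?

Neyman allocation suggests an answer, because it is the best way to estimate the error of one fixed classifier. A learner, however, does not know which classifier is best. Several hypotheses of nearly equal risk may fail under different protocols, so that the right allocation depends on the comparison it is meant to settle. We show that this circularity changes the rate.

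Our contributions are as follows. **(i)** We determine the leading term of the minimax sample complexity up to universal constants (Theorem 1). **(ii)** We attain it with a two-round algorithm. Its dependence on the lattice is confined to a lower-order term, which is polylogarithmic in the number of bins under a Box–Cox ANOVA model of fixed size (Theorem 2, Proposition 3). **(iii)** We identify the classes that incur the square root (Theorem 4). **(iv)** We show how the rate changes when the learner must be proper, is told where the best hypothesis fails, or sees metadata at test time (Theorem 5).

## 2 RELATED WORK

**Stratified Sampling and Data Allocation** — The allocation of Neyman (1934) can be learned online at no leading-order cost when the target is a mean (Carpentier et al., 2015). Theorem 1 shows that this fails for classification. Related schemes treat regression (Sabato & Munos, 2014), subsampling of labeled data (Mineiro & Karampatziakis, 2013), and the choice of class or group proportions (Lomasky et al., 2007; Rolf et al., 2021). The closest minimax analysis we know is that of Harding et al. (2026). Their sampling plans are fixed in advance, and their rates reflect source costs and group composition rather than the location of errors.

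**First-Order Rates** — The passive sample complexity has leading term $d\eta/\varepsilon^2$ (Hanneke et al., 2024; Mathiasen et al., 2026). With a pool, Hanneke (2025) reduces the leading term of the label complexity to $d\eta^2/\varepsilon^2$. We borrow from that work the idea of isolating a hard region of mass $O(\eta)$. There it is found with free unlabeled data, which we lack. We know of no earlier first-order characterization of zero-pool learning.

**Online Learning and Bandits** — Our updates adapt specialist experts (Freund et al., 1997) and iterative doubling (Clarkson, 1995). Screening by variance follows the idea of Maurer & Pontil (2009), and derandomization by a threshold also appears in Mathiasen et al. (2026). Lemmas 9 and 10 are versions of Assouad's argument and of the best-arm lower bound (Mannor & Tsitsiklis, 2004). The logarithm in Theorem 1 needs a different construction (Lemma 11).

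## 3 METHODOLOGY

We state the problem, then describe how the learner finds a hard region of inputs and directs experiments toward it. Throughout, $c,C>0$ are universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

### 3.1 PROBLEM SETTING

**Zero-pool learning.** A lattice $\mathcal K$ has $K$ bins with known target weights $q(k)>0$ summing to one. An experiment in bin $k$ returns an independent draw $(x,y)$ from an unknown law $P_k$ on $\mathcal X\times\{0,1\}$. A *random experiment* first draws $k\sim q$, and $\mathbb E$ and $\Pr$ refer to the resulting triple $(k,x,y)$. Write $\ell_f=\mathbf 1\{f(x)\ne y\}$ and $L(f)=\mathbb E\ell_f$.

A policy chooses bins adaptively, possibly at random, and returns a classifier $\hat f:\mathcal X\to\{0,1\}$. As in Anonymous (2026), the classifier does not see the bin, which may include the label itself. It competes with a class $\mathcal H$ of VC dimension at most $d$, under the usual measurability conventions.

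**Failure profiles.** Set
$$\nu_h(k)=P_k(h(x)\neq y),\qquad S(h)=\mathbb E\sqrt{\nu_h(k)},$$
so that $L(h)\le S(h)\le\sqrt{L(h)}$. An *allocation* is a function $w\ge0$ on bins with $\mathbb Ew=1$. When bins are drawn from $qw$, the weighted loss $\ell_h/w$ has second moment $\mathbb E[\ell_h/w]$, with $0/0=0$. By Cauchy–Schwarz its minimum is $S(h)^2$, attained by the Neyman allocation $w\propto\sqrt{\nu_h}$.

**Sample complexity.** Fix $0<\eta\le S\le\sqrt\eta\le1$ and put
$$\lambda=\sqrt\eta/S\ge1.$$
Neyman allocation promises a saving of $\lambda^2$. An instance $(P_k)$ is *admissible* if some minimizer $h^*$ of $L$ over $\mathcal H$ has $L(h^*)\le\eta$ and $S(h^*)\le S$.

Let $N(\varepsilon)$ be the least budget with which a policy that knows $\mathcal H,q,\eta,S$ achieves $L(\hat f)\le L(h^*)+\varepsilon$ with probability at least $9/10$ on every admissible instance. Its leading coefficients are
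$$\mathfrak c(\mathcal H)=\sup_{\mathcal K,q}\ \limsup_{\varepsilon\to0}\ \varepsilon^2N(\varepsilon),\qquad \mathfrak c_d=\sup_{\mathrm{VC}(\mathcal H)\le d}\mathfrak c(\mathcal H).$$

### 3.2 LOCALIZING THE HARD REGION

Given a baseline classifier $g$ and a finite class $\mathcal H_0$, we seek a small region outside which little is lost by following $g$. Let $\chi_h(x)=\mathbf 1\{h(x)\ne g(x)\}$ and $z=\ell_g$. Starting from $v_1(h)=1/|\mathcal H_0|$, process $m$ random experiments by
$$\phi_t(x)=\frac1{1+\sum_hv_t(h)\chi_h(x)},\qquad v_{t+1}(h)=v_t(h)\Big[1+\phi_t(x_t)\chi_h(x_t)\Big(z_t-\frac{1-z_t}{32}\Big)\Big].\tag{1}$$
Hypotheses that correct $g$ gain weight, which lowers $\phi_t$ wherever they disagree with it. Put $\phi=\frac1m\sum_{t\le m}\phi_t$ and $\Delta=\{\phi<1/2\}$. Let $\mathcal F$ consist of the hybrids
$$f_{h,u}(x)=\begin{cases}h(x)&\phi(x)<u,\\ g(x)&\text{otherwise,}\end{cases}\qquad h\in\mathcal H_0,\quad u\in\Big\{\frac1{2m},\frac2{2m},\dots,\frac12\Big\}.\tag{2}$$
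Every hybrid agrees with $g$ outside $\Delta$.

### 3.3 ALLOCATION AND ACQUISITION

Let $\mathcal W$ be a finite library of allocations, and let $\Gamma=\log|\mathcal W|$. The learner cannot tell which member suits $h^*$. It instead builds one allocation that, for each $w\in\mathcal W$, is at least of order $w/\lambda$ on most of $\Delta$.

Give every $w$ weight one, and let $w_t$ be the weighted average of $\mathcal W$ before step $t$. Process $m$ further random experiments. Whenever $x_t\in\Delta$, double the weight of each $w$ with $w(k_t)>\lambda w_t(k_t)$. Return
$$\hat w=\frac12+\frac1{2m}\sum_{t\le m}w_t.\tag{3}$$

For a confidence level $\delta$, define
$$\iota=\log(2/\delta),\qquad B=d\log(em/d)+\iota,\qquad G=S\sqrt\eta+(B+\Gamma)/m,$$
and let $a_w=\min\{1,\lambda/w\}+1/\lambda$. Below, $C_1$ is a sufficiently large universal constant.

> **Algorithm 1: Two-round zero-pool learning**
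>
> *Round one.* Run $5m$ random experiments and split them into five equal blocks.
>
> 1. Form $\mathcal H_0$ by keeping one member of $\mathcal H$ for each labeling it induces on block 1.
> 2. Choose $(g,w_g)\in\mathcal H_0\times\mathcal W$ to minimize the mean of $\ell_ha_w$ on block 2.
> 3. Compute $\Delta$ and $\mathcal F$ from block 3 by (1) and (2).
> 4. Compute $\hat w$ from block 4 by (3).
> 5. Keep those $f\in\mathcal F$ for which the mean of $\mathbf 1\{f\ne g\}/\hat w$ on block 5 is at most $C_1G$.
>
> *Round two.* Run $m$ experiments in bins drawn from $q\hat w$. Return the kept $f$ with the smallest mean of $\ell_f/\hat w$.

## 4 RESULTS

**Theorem 1** (Square-root law)**.** *For all $d\ge3$ and $0<\eta\le S\le\sqrt\eta\le1$,*
$$\mathfrak c_d\asymp d\,S\sqrt\eta\,\log(e\lambda).$$
*The lower bound is non-asymptotic. For some class of VC dimension at most $d$, every uniformly weighted lattice with $K\ge C(d\lambda^3+1/\eta)$ has $N(\varepsilon)\ge c\,dS\sqrt\eta\log(e\lambda)/\varepsilon^2$ whenever $\varepsilon\le c\eta\lambda^{-9/8}$.*

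The upper bound follows from the next two statements.

**Theorem 2** (Finite-sample guarantee)**.** *Suppose $h^*\in\mathcal H$ has $L(h^*)\le\eta$, and $\mathbb E[\ell_{h^*}/w^*]\le3S^2$ for some $w^*\in\mathcal W$. Let $m\ge d\ge1$ and $d_\lambda=d\log(e\lambda)+\iota$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$L(\hat f)-L(h^*)\le C\sqrt{\frac{S\sqrt\eta\;d_\lambda}{m}}+C\,\frac{\sqrt{d_\lambda\Gamma}+d_\lambda+d\log(em/d)}{m}.$$

**Proposition 3** (Libraries)**.** *A library containing such a $w^*$ whenever $S(h^*)\le S$ can be fixed in advance with*

*(i) $\Gamma\le K\log8$, with no further assumption;*

*(ii) $\Gamma\le CM\log^2(K+1)$, if $q$ is uniform and $\nu_{h^*}(k)$ is an unknown nondecreasing function of an unknown linear form in known features $\mathbf x_k\in\mathbb R^M$.*

Part (ii) covers an ANOVA model with $M$ retained effects under all Box–Cox powers at once. In that case the bound can be informative even when most bins are never visited.

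The square root also arises for familiar classes. The *star number* $\mathfrak s$ (Hanneke & Yang, 2015) is the supremum of those $s$ for which there are points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s$ such that, on these points, each $h_j$ with $j\ge1$ differs from $h_0$ exactly at $x_j$.

**Theorem 4** (Every class)**.** *Let $\mathcal H$ have VC dimension $d<\infty$ and at least three members.*

*(i) If $\mathfrak s<\infty$, then $cS^2\le\mathfrak c(\mathcal H)\le Cd\,\mathfrak s^2S^2$.*

*(ii) If $\mathfrak s=\infty$, then $cS\sqrt\eta\le\mathfrak c(\mathcal H)\le CdS\sqrt\eta\log(e\lambda)$.*

*For halfspaces in $\mathbb R^{2r}$, the lower bound in (ii) improves to $c\,rS\sqrt\eta$. These lower bounds hold even when $h^*$ is the Bayes classifier.*

**Theorem 5** (What changes the rate)**.** *For $d\ge3$, the coefficient $\mathfrak c_d$ becomes*

*(i) $\asymp d\eta$, if all experiments are random;*

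*(ii) at least $c\,d\eta$, if the policy must be proper, meaning $\hat f\in\mathcal H$;*

*(iii) $\asymp dS^2\log(e\lambda)$, if the policy is given a function $\bar\nu\ge\nu_{h^*}$ with $\mathbb E\bar\nu\le\eta$ and $\mathbb E\sqrt{\bar\nu}\le S$, in the worst case over such $\bar\nu$;*

*(iv) $\asymp dS^2$, if the output may be a function of $(k,x)$.*

Table 1: Worst-case leading coefficients, up to universal constants.

| Learner | Coefficient of $1/\varepsilon^2$ | Saving over random |
|---|---|---|
| Random collection | $d\eta$ | $1$ |
| Zero-pool, proper | at least $d\eta$ | at most $1$ |
| **Zero-pool** | $dS\sqrt\eta\log(e\lambda)$ | $\lambda/\log(e\lambda)$ |
| Zero-pool, profile bound supplied | $dS^2\log(e\lambda)$ | $\lambda^2/\log(e\lambda)$ |
| Zero-pool, metadata at test time | $dS^2$ | $\lambda^2$ |

App. A proves the upper bounds and App. B the lower bounds.

## 5 DISCUSSION

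The square root has a simple source. Suppose $\lambda$ hypotheses each depart from a common baseline on mass $\eta/\lambda$, and the evidence about each lies in its own $1/\lambda$ share of the bins. Evaluating one costs about $\eta/(\lambda^2\varepsilon^2)$, the Neyman price. Finding the best requires examining a constant fraction of them, which costs $\lambda$ times more. Theorem 2 shows that no arrangement is worse by more than a logarithm.

The size of $\lambda$ depends on how the metadata combine. Take a uniform product lattice with $m_j$ categories in dimension $j$, and set $\eta=L(h^*)$ and $S=S(h^*)$. If $\nu_{h^*}(k)=\prod_j\rho_j(k_j)$, then
$$\lambda^2=\prod_j\frac{\mathbb E\rho_j}{(\mathbb E\sqrt{\rho_j})^2},$$
and the saving can grow exponentially with depth. Suppose instead that $\sqrt{\nu_{h^*}}=\mu+\sum_ju_j(k_j)$, normalized so that $\min u_j=0$ and hence $\mu\ge0$. Then $\operatorname{Var}u_j\le(m_j-1)(\mathbb Eu_j)^2$, so $\lambda^2\le\max_jm_j$ at every depth.

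The results also permit a comparison with pool-based learning. At the extreme $S=\eta$, the coefficient is $d\eta$ for random collection and $d\eta^{3/2}\log(e/\eta)$ for zero-pool learning. Metadata at test time brings it to $d\eta^2$, which equals the pool-based coefficient of Hanneke (2025).

These are worst-case statements for binary classification with equal experiment costs. They do not analyze ZALMBIES itself, and Theorem 5(ii) is compatible with its observed constant-factor savings. Algorithm 1 uses the bounds $\eta$ and $S$ and is not computationally efficient in general. We do not claim that its lower-order term is optimal.

## 6 CONCLUSIONS

Choosing experiments through metadata alone can reduce the cost of learning by an unbounded factor. In the worst case that factor is the square root of the Neyman saving divided by its logarithm, and one pilot round followed by one designed round attains it. The full Neyman saving becomes available when the deployed classifier can read the metadata.

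## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. The appendices give the proofs and state the external results they use.

## A UPPER BOUNDS

We use three standard facts.

**(T1)** Let $X_1,\dots,X_m\in[0,1]$ be adapted, with means $Y_t$ conditional on the past. Each of
$$\sum Y_t\le2\sum X_t+2\log(1/\delta),\qquad \sum X_t\le2\sum Y_t+\log(1/\delta)$$
holds with probability at least $1-\delta$. Indeed, $\exp\sum((1-e^{-1})Y_t-X_t)$ and $\exp\sum(X_t-(e-1)Y_t)$ are supermartingales.

**(T2)** Sauer's lemma gives $|\mathcal H_0|\le(em/d)^d$, a quantity that is also at least $m+1$. For fixed $h^*$, with probability at least $1-\delta$ the member $h_0\in\mathcal H_0$ that agrees with $h^*$ on block 1 has $\Pr(h_0\ne h^*)\le CB/m$ (Blumer et al., 1989).

**(T3)** Under any law $P$, let $|\zeta|\le2$ and let $\mathcal D$ be a finite family of sets of VC dimension at most $v$, where $v\ge1$. Suppose $P(\zeta^2\mathbf 1_D)\le V$ for all $D\in\mathcal D$, and $P\zeta^2\le\rho V$ with $\rho\ge1$. With probability at least $1-\delta$, the empirical law $P_m$ of $m$ independent draws satisfies
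$$\max_{D\in\mathcal D}|(P_m-P)\zeta\mathbf 1_D|\le C\sqrt{\frac{V(v\log(e\rho)+\iota)}m}+C\,\frac{v\log(e\rho)+\iota}m.\tag{4}$$
The bound in expectation is Corollary 5.1 of Chernozhukov et al. (2014), with envelope $|\zeta|$ and the covering bound of Haussler (1995). The inequality of Bousquet (2002) gives the tail.

### A.1 THREE LEMMAS

The first lemma allows a restriction to a set $A$ of inputs. Algorithm 1 uses $A=\mathcal X$.

**Lemma 6** (Localization)**.** *Run (1) with $\chi_h$ and $z$ multiplied by $\mathbf 1_A$, and put $\phi'=\min\{1,2\phi\}$. With probability at least $1-\delta$,*
$$\Pr(\phi<1/2)\le C\big(\mathbb E[\ell_g\mathbf 1_A]+\iota/m\big),\qquad \mathbb E[\mathbf 1_A\phi'(\ell_g-\ell_h)]\le CB/m\quad\text{for all }h\in\mathcal H_0.$$

*Proof.* Let $\Phi_t=\sum_hv_t(h)$. Since $\phi_t\sum_hv_t(h)\chi_h=1-\phi_t$,
$$\Phi_{t+1}=\Phi_t+(1-\phi_t(x_t))\,\frac{33z_t-1}{32}.$$
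We have $\Phi_1=1$ and $\Phi_{m+1}>0$, so $\sum_t(1-\phi_t(x_t))\le32+33\sum_tz_t$. Applying (T1) to both sums gives $\mathbb E(1-\phi)\le C(\mathbb Ez+\iota/m)$. Markov's inequality yields the first claim.

Next, $v_{m+1}(h)\le\Phi_{m+1}\le m+1$. For $a\in[0,1]$ we have $\log(1+a)\ge a/2$ and $\log(1-a/32)\ge-a/16$. Taking logarithms in (1) therefore gives
$$\sum_t(\phi_t\chi_h)(x_t)\,z_t\le\frac18\sum_t(\phi_t\chi_h)(x_t)(1-z_t)+2\log\big((m+1)|\mathcal H_0|\big).$$
Apply (T1) to both sums, with a union bound over $h$, to obtain
$$\mathbb E[\phi\chi_hz]\le\tfrac12\mathbb E[\phi\chi_h(1-z)]+CB/m.$$
As $\phi\le\phi'\le2\phi$, it follows that $\mathbb E[\phi'\chi_hz]\le\mathbb E[\phi'\chi_h(1-z)]+CB/m$. This is the second claim, because $\mathbf 1_A(\ell_g-\ell_h)=\chi_h(2z-1)$. □

For a uniformly random threshold $u$ in (2), the probability that $\phi(x)\ge u$ is within $1/m$ of $\phi'(x)$. Moreover, $L(f_{h,u})-L(h)=\mathbb E[\mathbf 1\{\phi\ge u\}(\ell_g-\ell_h)]$. Averaging over $u$ shows that
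$$\min_uL(f_{h,u})\le L(h)+\mathbb E[\phi'(\ell_g-\ell_h)]+1/m.\tag{5}$$
The sets $\{f_{h,u}\ne g\}=\{h\ne g\}\cap\{\phi<u\}$ induce at most $(j+1)(ej/d)^d$ subsets of any $j\ge d$ points. Their VC dimension is therefore at most $Cd$.

**Lemma 7** (One allocation for the whole library)**.** *With probability at least $1-\delta$, for every classifier $f$ and every $w\in\mathcal W$,*
$$\mathbb E[\mathbf 1_\Delta\ell_f/\hat w]\le2\,\mathbb E[\ell_f\min\{1,\lambda/w\}]+C\Big(\frac{\Pr(\Delta)}\lambda+\frac{\Gamma+\iota}m\Big).$$

*Proof.* By Markov's inequality, the members doubled at any step hold at most a $1/\lambda$ fraction of the weight. If $n_\Delta$ examples fall in $\Delta$, the final total weight is thus at most $\exp(\Gamma+n_\Delta/\lambda)$. Each $w$ is consequently doubled at most $(\Gamma+n_\Delta/\lambda)/\log2$ times. By (T1) and a union bound, for all $w$,
$$\frac1m\sum_t\Pr\big(x\in\Delta,\ w(k)>\lambda w_t(k)\big)\le C\Big(\frac{\Pr(\Delta)}\lambda+\frac{\Gamma+\iota}m\Big).$$
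Convexity gives $1/\hat w\le\frac2m\sum_t1/(1+w_t)$, and pointwise
$$\frac1{1+w_t}\le\min\{1,\lambda/w\}+\mathbf 1\{w>\lambda w_t\}.$$
Multiply by $\mathbf 1_\Delta\ell_f$ and take expectations. □

**Lemma 8** (The second round)**.** *Let $\hat w\ge1/2$ be an allocation, and let $\mathcal F'$ be a finite class of VC dimension at most $v$ whose members agree with $g$ outside $\Delta$. Suppose $\mathbb E[\mathbf 1\{f\ne g\}/\hat w]\le V$ for all $f\in\mathcal F'$, and $\mathbb E[\mathbf 1_\Delta/\hat w]\le\rho V$ with $\rho\ge1$. With probability at least $1-\delta$, round two applied to $\mathcal F'$ returns $\hat f$ with $L(\hat f)-\min_{\mathcal F'}L$ at most twice the right side of (4).*

*Proof.* Put $\zeta=\mathbf 1_\Delta(1-2\ell_g)/\hat w$, so that $(\ell_f-\ell_g)/\hat w=\zeta\mathbf 1\{f\ne g\}$. Under sampling from $q\hat w$, this variable has mean $L(f)-L(g)$ and second moment at most $V$. The second moment of $\zeta$ is at most $\rho V$. Apply (T3). □

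### A.2 PROOFS OF THEOREM 2 AND PROPOSITION 3

*Proof of Theorem 2.* Each step conditions on the earlier blocks. Dividing $\delta$ among a bounded number of events affects only constants.

The hypotheses give $\mathbb E[\ell_{h^*}a_{w^*}]\le3\lambda S^2+\eta/\lambda=4S\sqrt\eta$. Since $a_w\le2$, (T2) gives
$$L(h_0)\le L(h^*)+CB/m,\qquad \mathbb E[\ell_{h_0}a_{w^*}]\le CG.$$
By (T1) and a union bound over $\mathcal H_0\times\mathcal W$, the pair chosen in step 2 satisfies $\mathbb E[\ell_ga_{w_g}]\le CG$. In particular $L(g)\le C\lambda G$.

Lemma 6 and (5) now give $\Pr(\Delta)\le C\lambda G$ and a hybrid $f^*=f_{h_0,u}$ with $L(f^*)\le L(h^*)+CB/m$. Where two binary classifiers disagree, one of them errs. Hence
$$\mathbf 1\{f^*\ne g\}\le\mathbf 1_\Delta(\ell_{h_0}+\ell_g).$$
Lemma 7, applied to $(h_0,w^*)$ and to $(g,w_g)$, yields $\mathbb E[\mathbf 1\{f^*\ne g\}/\hat w]\le CG$.

We have $\log|\mathcal F|\le CB$. So by (T1), for $C_1$ large enough, step 5 keeps $f^*$, and every kept $f$ has $\mathbb E[\mathbf 1\{f\ne g\}/\hat w]\le CG$. Also $\mathbb E[\mathbf 1_\Delta/\hat w]\le2\Pr(\Delta)\le C\lambda G$. Lemma 8 with $V=CG$, $\rho=C\lambda$ and $v=Cd$ gives
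$$L(\hat f)-L(h^*)\le C\big(\sqrt{Gd_\lambda/m}+(d_\lambda+B)/m\big).$$
Substitute the definition of $G$ and use $\sqrt{Bd_\lambda}\le B+d_\lambda$. □

*Proof of Proposition 3.* The case $S(h^*)=0$ is trivial. Otherwise let $w=\sqrt{\nu_{h^*}}/S(h^*)$. It suffices to find a library member $w^*\ge w/3$.

(i) Take all allocations whose values $2Kq(k)w^*(k)$ are integers. There are $\binom{3K-1}{K-1}\le8^K$ of them. The integers $\lceil Kq(k)w(k)\rceil$ sum to at most $2K$. Increasing one of them until the sum is $2K$ gives a member $w^*\ge w/2$.

(ii) Here $w\le K$. With $J=\lceil\log_2K\rceil$, the function
$$w^\circ=1+\sum_{j=0}^{J-1}2^j\mathbf 1\{w>2^j\}$$
satisfies $w\le w^\circ\le1+2w$. Thus $w^\circ/\mathbb Ew^\circ\ge w/3$. Each set $\{w>2^j\}$ is cut from the points $\mathbf x_k$ by a halfspace. By Sauer's lemma at most $(K+1)^{(M+1)J}$ functions $w^\circ$ can occur, and their normalizations form the library. □

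On a fixed lattice the second term in Theorem 2 is $O(\log m/m)$. Taking $\delta=1/10$ proves the upper bounds in Theorems 1 and 4(ii).

### A.3 THE REMAINING UPPER BOUNDS

Use the library of Proposition 3(i), keep step 1, and put $V=S^2+(B+\Gamma)/m$. By (T2), $\mathbb E[\ell_{h_0}/(1+w^*)]\le CV$.

*Theorem 4(i).* Let $\mathcal H_1$ contain each $h\in\mathcal H_0$ for which some $w_h\in\mathcal W$ makes the block-2 mean of $\ell_h/(1+w_h)$ at most $C_1V$. By (T1), $h_0\in\mathcal H_1$, and $\mathbb E[\ell_h/(1+w_h)]\le CV$ throughout $\mathcal H_1$.

Fix $g\in\mathcal H_1$, and take a minimal subcover $\{h_j\ne g\}$, $1\le j\le s$, of $\Delta=\bigcup_{h\in\mathcal H_1}\{h\ne g\}$. Each set in the subcover has a point belonging to no other, so $s\le\mathfrak s$. Put $h_{s+1}=g$, and let $\hat w$ be the average of the $s+1$ allocations $(1+w_{h_j})/2$. Since $\mathbf 1_\Delta\le\sum_{j=1}^{s+1}\ell_{h_j}$, we get $\mathbb E[\mathbf 1_\Delta/\hat w]\le C(s+1)^2V$. Apply Lemma 8 to $\mathcal H_1$ with $\rho=1$. □

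*Theorem 5(i).* Theorem 1 of Mathiasen et al. (2026) gives excess error at most $C(\sqrt{\eta(d+\iota)/n}+(d+\iota)/n)$ from $n$ random experiments, with probability at least $1-\delta$. □

*Theorem 5(iii).* Skip step 4 and use $\hat w=(1+\sqrt{\bar\nu}/\mathbb E\sqrt{\bar\nu})/2$, or $\hat w=1$ if $\bar\nu=0$. In step 2, minimize the mean of $\ell_h(1/\hat w+\lambda^{-2})$, whose expectation at $h^*$ is at most $3S^2$. Then $\mathbb E[(\ell_g+\ell_{h_0})/\hat w]\le CV$ and $L(g)\le C\lambda^2V$. Use the threshold $C_1V$ in step 5. The rest of the proof of Theorem 2 applies with $V$ in place of $G$ and $\rho=C\lambda^2$. □

*Theorem 5(iv).* Choose $(g,w)$ to minimize the block-2 mean of $\ell_h/(1+w)$, and set $\hat w=(1+w)/2$. Then $\mathbb E[\ell_g/\hat w]\le CV$.

Inputs are now pairs $(k,x)$. Partition them into the $J\le K$ nonempty sets $A_j=\{2^j\le1+w(k)<2^{j+1}\}$. Apply Lemma 6 to each $A_j$ with confidence $\delta/J$, and let $\phi$ equal the resulting function on $A_j$. For $\Delta=\{\phi<1/2\}$,
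$$\mathbb E[\mathbf 1_\Delta/\hat w]\le C\sum_j2^{-j}\Big(\mathbb E[\ell_g\mathbf 1_{A_j}]+\frac{\iota+\log J}m\Big)\le C\Big(V+\frac{\log J}m\Big).$$
Sum the second claim of Lemma 6 over $j$ and use (5). Some hybrid, with one threshold common to all $j$, has risk at most $L(h^*)+CJ(B+\log J)/m$. Lemma 8 applied to all hybrids, with $\rho=1$, gives the coefficient $CdS^2$. □

## B LOWER BOUNDS

Take $q$ uniform. Every construction has a *safe point* $x_\circ$, and an experiment returns $(x_\circ,0)$ unless stated otherwise. Instances are indexed by signs $\sigma_x=\pm1$ and a parameter $\gamma\le1/2$. We draw the signs from a prior, so a failure probability above $1/10$ under that prior bounds $N(\varepsilon)$ from below. In this appendix $\mathsf P$ and $\mathsf E$ cover the prior and the whole run.

### B.1 THE NEYMAN AND PASSIVE BOUNDS

**Lemma 9.** *Suppose the members of $\mathcal H$ that vanish at $x_\circ$ shatter $r$ points. Let $K\ge\lambda^2$ and $\varepsilon\le\eta/32$. Every policy needs $c\,rS^2/\varepsilon^2$ experiments, even with the privileges of Theorem 5(iii) and (iv). Random collection needs $c\,r\eta/\varepsilon^2$.*

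*Proof.* Choose a group of bins of total weight $\alpha\in[\lambda^{-2}/2,\lambda^{-2}]$, and let $\theta=\lambda^2\eta=\eta^2/S^2\le1$. With probability $\theta$, a bin in the group returns a uniformly chosen shattered point $x$, with label $1$ with probability $(1+\gamma\sigma_x)/2$. The signs are independent and uniform.

The Bayes classifier lies in $\mathcal H$. Its profile is bounded by the known function $\bar\nu$ equal to $\theta$ on the group and zero elsewhere. This function has $\mathbb E\bar\nu\le\eta$ and $\mathbb E\sqrt{\bar\nu}\le S$.

Let $Z$ be the fraction of pairs $(k,x)$, with $k$ in the group and $x$ shattered, on which the output differs from the Bayes label. The excess error is at least $\alpha\theta\gamma Z\ge\eta\gamma Z/2$.

Changing one sign changes the law of a run of $n$ experiments by KL divergence at most $Cn\gamma^2\theta/r$. Under random collection the bound is $Cn\gamma^2\alpha\theta/r$. If the divergence is at most $1/2$, Pinsker's inequality gives $\mathsf EZ\ge1/4$, and so $\mathsf P(Z>1/8)\ge1/7$. Take $\gamma=16\varepsilon/\eta$. □

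This proves the lower bounds in Theorem 5(i) and (iv). It also proves the one in Theorem 4(i): among three distinct hypotheses, two agree at some point and disagree at another, and labels at the first point may be swapped. Finally, it proves the lower bounds in Theorems 1 and 5(iii) whenever $\lambda$ is at most a universal constant.

### B.2 A REDUCTION TO COINS

Let $\mathcal T$ be a set of $T$ points other than $x_\circ$. Put $\nu=\eta/2$, and assume $K\ge4T+2/\nu$.

- Give each $x\in\mathcal T$ its own group of $\lfloor K/(2T)\rfloor$ bins. These groups have total weight $q_1\in[1/4,1/2]$. A bin in the group of $x$ returns $(x,0)$ with probability $\nu(1-\gamma\sigma_x)$.
- Choose a further *balancing group* of weight $q_0\in[\nu/2,\nu]$. With probability $q_1\nu/q_0$, its bins return $(x,1)$ with $x$ uniform in $\mathcal T$.

Identify a classifier $f$ with the set $F\subseteq\mathcal T$ it labels $1$, and write $\sigma(F)=\sum_{x\in F}\sigma_x$. Then
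$$L(f)\ge q_1\nu-\frac{q_1\nu\gamma}{T}\,\sigma(F),\quad\text{with equality if }f(x_\circ)=0.\tag{6}$$
If $h(x_\circ)=0$ and $h$ marks a fraction $1/p$ of $\mathcal T$, where $p\ge\lambda$, then
$$L(h)\le q_1\nu+\frac{2q_1\nu}p\le\eta,\qquad S(h)\le q_0+\frac{q_1\sqrt{2\nu}}p\le\frac\eta2+\frac{\sqrt\eta}{2p}\le S.\tag{7}$$
Any experiment can be simulated with at most one flip of a coin $x\in\mathcal T$ whose head probability is $\nu(1-\gamma\sigma_x)$. The next two lemmas concern such coins and hold for every $\nu\in(0,1/2]$.

**Lemma 10** (Hidden coins)**.** *Take $r$ blocks of $p\ge8$ coins. Independently in each block, one uniformly chosen coin has sign $+1$ and the rest have sign $-1$. If $\gamma\le c$, a procedure that makes $n\le c\,rp/(\nu\gamma^2)$ flips and guesses one coin per block misses more than $r/4$ of the positive coins with probability at least $1/2$.*

*Proof.* Assume $n\ge1$ and put $n'=\lceil8n/r\rceil$. At most $r/8$ blocks receive $n'$ or more flips.

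Fix a block and stop the run at its $n'$-th flip. Let $\mathsf P_0$ be the law under which its special coin is still selected but has sign $-1$. Under $\mathsf P_0$ the run is independent of that selection. The special coin is therefore flipped at most $n'/p$ times in expectation and is guessed with probability at most $1/p$.

The stopped laws satisfy $\mathrm{KL}(\mathsf P_0\|\mathsf P)\le C\nu\gamma^2n'/p$, so their total variation distance is at most $1/8$ for small $c$. The expected fraction of correct guesses under $\mathsf P$ is thus at most $1/8+1/p+1/8\le3/8$. Markov's inequality finishes the proof. □

*Theorem 4(ii), lower bound.* Take $p=\lceil8\lambda\rceil$ and $T=rp$. We need $\mathcal H$ to mark any selection of one point per block, and no other point of $\mathcal T\cup\{x_\circ\}$. A star of size $p+1$ provides this for $r=1$, after swapping labels wherever its center predicts $1$. For halfspaces in $\mathbb R^{2r}$, take points on the curve $(t,t^2,\dots,t^{2r})$ and the classifiers $\mathbf 1\{\prod_{i\le r}(t-t_i)^2\le0\}$.

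The hypothesis marking the positive coins is Bayes optimal by (6), and the instance is admissible by (7). Read a guess from each block in which $\hat f$ marks exactly one point, and guess arbitrarily elsewhere. Every missed coin costs at least $q_1\nu\gamma/T$. Under the budget of Lemma 10, the excess error therefore exceeds $\eta\gamma/(32p)$ with probability at least $1/2$. Taking $\gamma=32p\varepsilon/\eta$ gives, for small $\varepsilon$,
$$N(\varepsilon)\ge c\,r\eta/(p\varepsilon^2)\ge c\,rS\sqrt\eta/\varepsilon^2.\qquad\square$$

*Theorem 5(ii).* Remove the balancing group, and take instead $p=\lceil8\lambda^2\rceil$, $\nu=\lambda^2\eta/2\le1/2$ and $T=dp$. Let $\mathcal H$ consist of the classifiers that vanish at $x_\circ$ and mark exactly one point in each of $d$ blocks. It has VC dimension $d$. Every member has $L(h)\le\nu/p\le\eta$ and $S(h)\le\sqrt{2\nu}/(2p)\le S$.

A proper output is a guess, and each missed coin costs $2q_1\nu\gamma/T$. Missing more than $d/4$ costs more than $\nu\gamma/(8p)\ge\eta\gamma/144$. Take $\gamma=144\varepsilon/\eta$. For small $\varepsilon$, Lemma 10 requires $c\,dp/(\nu\gamma^2)\ge c\,d\eta/\varepsilon^2$ experiments. □

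### B.3 THE LOGARITHM

Hidden coins cannot force the logarithm, because adaptive elimination finds one among $p$ at a cost linear in $p$. We prevent elimination by spreading the signal over a plane of coins, so that even the exact sign of one coin says little about the plane.

**Lemma 11** (Hidden planes)**.** *Let $p$ be a prime exceeding a universal constant $p_0$, and put $\tau=p^{-1/8}$. Index the coins by $r$ copies of $\mathbb F_p^3$. Independently in each copy $i$, let $A_i$ be the graph of a uniformly random affine map $\mathbb F_p^2\to\mathbb F_p$, and put $A=\bigcup_iA_i$. Given $A$, draw the signs independently, with mean $\mu_x=\tau$ on $A$ and $\mu_x=-\tau$ elsewhere. If a procedure makes*
$$n\le\frac{c\,rp\log p}{\tau^2\nu\gamma^2}$$
*flips and returns a set $F$, then $\sigma(A)-\sigma(F)\ge\tau rp^2/4$ with probability at least $1/2$.*

*Proof.* Set
$$b=\lceil1/(\nu\gamma^2)\rceil,\qquad \kappa=c_1\log p,\qquad n'=\lceil pb\kappa/\tau^2\rceil.$$
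We choose $c_1$ small and then $p_0$ large, so that in particular $\kappa\ge1$. For $c\le c_1/100$ we have $n\le rn'/100$.

Strengthen the procedure by letting the $b$-th query of a coin reveal its sign in place of a flip. The procedure can simulate that flip and all later ones, so we may assume no coin is queried more than $b$ times. Given $A$ and the history, including the procedure's random seed, the signs remain independent. The posterior of each sign depends only on its prior mean and on that coin's responses.

*Two estimates for one coin.* For the same responses, the posterior odds under prior means $\tau$ and $-\tau$ differ by the factor $((1+\tau)/(1-\tau))^2$. The posterior probabilities of either sign therefore have ratio $1+O(\tau)$. The two predicted head probabilities lie in $[\nu/2,3\nu/2]$ and differ by $O(\tau\nu\gamma)$.

Since $\mathrm{KL}\le\chi^2$, the divergence between the two laws of the next response is at most $C\tau^2/b$ for a flip and at most $C\tau^2$ for a revelation. A revelation occurs only at the $b$-th query. Thus, along any history,
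$$j\text{ queries of one coin contribute conditional divergence at most }C\tau^2j/b.\tag{8}$$

Next, the posterior mean of $\sigma_x$ given $A$ and the history is a martingale started at $\mu_x$. Call its final value $\bar\sigma_x$. A head has probability at most $2\nu$ and moves the log-odds by $O(\gamma)$. A tail moves them by $O(\nu\gamma)$. The increment thus has conditional variance at most $C\nu\gamma^2\le C/b$ for a flip, and at most $1$ for a revelation. There are at most $n/b$ revelations, so
$$\mathsf E\sum_x(\bar\sigma_x-\mu_x)^2\le Cn/b\le C\,rp\kappa/\tau^2.\tag{9}$$

*The planes are rarely found.* Let $F_i$ be the part of $F$ in copy $i$. Call that copy *found* if
$$|F\cap A_i|>|F_i|/p+p^{3/2}.$$
Fix $i$. Let $\mathsf P_0$ be the law under which $A_i$ is still drawn but all signs in copy $i$ have mean $-\tau$. Under $\mathsf P_0$ the run is independent of $A_i$.

The values of a random affine map are uniform and pairwise independent. Hence, for fixed weights $u_x\ge0$ on the copy, $\sum_{x\in A_i}u_x$ has mean $\sum_xu_x/p$ and variance at most $\sum_xu_x^2/p$. Taking $u=\mathbf 1_{F_i}$ and using Chebyshev's inequality gives $\mathsf P_0(\text{found})\le1/p$.

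Let $Y$ count how many of the first $n'$ queries to copy $i$ fall in $A_i$. The corresponding query counts satisfy $u_x\le b$ and $\sum_xu_x\le n'$, so Chebyshev's inequality also gives
$$\mathsf P_0(Y\ge2n'/p)\le bp/n'\le\tau^2.$$

Stop the run as soon as copy $i$ has received $n'$ queries or $A_i$ has received at least $2n'/p$. Let $E$ be the event that the second condition holds at the stop, or that the run ends unstopped with copy $i$ found. Then $\mathsf P_0(E)\le2p^{-1/4}$.

Given $A$, the conditional response laws under $\mathsf P$ and $\mathsf P_0$ differ only on $A_i$. By the chain rule and (8), the joint laws of $A$ and the stopped run satisfy
$$\mathrm{KL}(\mathsf P\|\mathsf P_0)\le C\tau^2(2n'/p+1)/b\le C\kappa.$$
The data-processing inequality gives $\mathsf P(E)\log(1/\mathsf P_0(E))\le\mathrm{KL}(\mathsf P\|\mathsf P_0)+\log2$. By the choice of $c_1$ and $p_0$,
$$\mathsf P(E)\le\frac{Cc_1\log p+\log2}{\log(p^{1/4}/2)}\le\frac1{100}.$$
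At most $r/100$ copies receive $n'$ queries. The number $R$ of found copies therefore has $\mathsf ER\le r/50$.

*Positive coins off the planes give little gain.* Put $W=\sum_{x\in F}(\sigma_x-\bar\sigma_x)$. Given $A$ and the history, $W$ has second moment at most $|F|$. Decompose
$$\sigma(F)=2\tau|F\cap A|-\tau|F|+\sum_{x\in F}(\bar\sigma_x-\mu_x)+W.$$
We bound three of its terms, reading $0/0$ as $0$:
$$|F\cap A|\le\frac{|F|}p+rp^{3/2}+p^2R,$$
$$\sum_{x\in F}(\bar\sigma_x-\mu_x)\le\frac{\tau|F|}4+\frac1\tau\sum_x(\bar\sigma_x-\mu_x)^2,\qquad W\le\frac{\tau|F|}4+\frac{W^2}{\tau|F|}.$$
For $p\ge4$ the terms proportional to $|F|$ have a nonpositive sum. Hence
$$\sigma(F)\le2\tau rp^{3/2}+2\tau p^2R+\frac1\tau\sum_x(\bar\sigma_x-\mu_x)^2+\frac{W^2}{\tau|F|}.$$
The right side is nonnegative. By (9), its expectation is at most
$$\tau rp^2\Big(2p^{-1/2}+\frac1{25}+C\kappa p^{-1/2}+p^{-7/4}\Big)\le\frac{\tau rp^2}{16}$$
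for large $p_0$. Markov's inequality gives $\mathsf P(\sigma(F)>\tau rp^2/4)\le1/4$.

Finally, $\sigma(A)$ has mean $\tau rp^2$ and variance at most $rp^2$. It falls below $\tau rp^2/2$ with probability at most $4p^{-7/4}\le1/4$. Combining the two bounds proves the lemma. □

*Theorem 1, lower bound.* By Lemma 9 we may assume $\lambda>p_0$. Choose a prime $p\in[\lambda,2\lambda]$, put $r=\lfloor d/3\rfloor$, and use the construction of App. B.2 on $r$ copies of $\mathbb F_p^3$, so that $T=rp^3$. Let $\mathcal H$ consist of the indicators of unions of one affine graph per copy, all vanishing at $x_\circ$.

Among four points of one graph, some point lies in the affine span of the other three, and every graph containing those three contains it. So no four points of one copy are shattered, and $\mathrm{VC}(\mathcal H)\le3r\le d$. Every member of $\mathcal H$ satisfies (7), so every choice of signs is admissible.

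The indicator of $A$ belongs to $\mathcal H$. By (6), under the budget of Lemma 11 the excess error is, with probability at least $1/2$, no smaller than
$$\frac{q_1\nu\gamma}{rp^3}\cdot\frac{\tau rp^2}4\ge\frac{\nu\gamma\tau}{16p}.$$
Take $\gamma=32p\varepsilon/(\nu\tau)$, which is at most $1/2$ when $\varepsilon\le c\eta\lambda^{-9/8}$. The excess is then at least $2\varepsilon$, and
$$N(\varepsilon)\ge\frac{c\,rp\log p}{\tau^2\nu\gamma^2}\asymp\frac{d\,\eta\log p}{p\,\varepsilon^2}\asymp\frac{d\,S\sqrt\eta\,\log(e\lambda)}{\varepsilon^2}.\qquad\square$$

*Theorem 5(iii), lower bound.* Repeat this construction with a prime $p\in[\lambda^2,2\lambda^2]$. Now let every experiment in the $T$ groups behave as an experiment in a fresh, uniformly chosen group. Identity (6) is unchanged, and an experiment still costs at most one flip.

Every $h\in\mathcal H$ has profile at most the known function $\bar\nu$ equal to $\eta/p$ on these groups, $q_1\nu/q_0$ on the balancing group, and zero elsewhere. This function satisfies $\mathbb E\bar\nu\le\eta$ and $\mathbb E\sqrt{\bar\nu}\le\eta/2+\sqrt{\eta/p}/2\le S$. The same calculation gives the coefficient $c\,d\eta\log p/p\asymp dS^2\log(e\lambda)$. □
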